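# Limits of Hypercube Lower Bounds on Expected Redundancy

Claude

*Autonomous unpublished manuscript*

***Abstract*— Minimax expected redundancy is often bounded from below by the mutual information of the uniform prior on a hypercube subclass $\{f_0+\sum_j\pm g_j\}$. This note asks how much the best such subclass can capture. The perturbations are arbitrary, but every vertex must lie in the class. For convex classes of densities bounded above and away from zero, a redundancy of order $n^{1/(2s+1)}$ guarantees a hypercube with information of order $n^{1/(2s+2)}$. This is the best possible, even for linear sections of Hölder classes. Hypercubes also fall short on a standard class: densities on $[0,1]^d$, $d\ge2$, whose mixed first derivatives are bounded by a small constant. There, disjoint perturbations capture order $n^{1/3}$ and overlapping ones capture order $n^{1/3}(\log n\log\log n)^{(d-1)/3}$, whereas the redundancy has order $n^{1/3}(\log n)^{2(d-1)/3}$.**

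## I. Introduction

The mutual information of any prior on a source class is a lower bound on its minimax expected redundancy. Yu [16] used this fact to obtain the bound $n^{1/(2s+1)}$ for densities of smoothness $s$ on $[0,1]$. Her prior is uniform on a hypercube subclass, a device taken from Assouad [1]. She points out that the method works only if the subclass reflects the complexity of the whole class, and for her classes it does.

For a general class, the order of the redundancy is now understood through metric entropy [8], [15], and the corresponding lower bounds use unstructured packings. This leaves open whether a good hypercube must exist. When a hypercube argument gives too small a bound, is the fault in the choice of perturbations, or in the class?

This note answers the question by optimizing over all hypercubes. Let $R_n$ be the minimax redundancy, and let $Q_n$ be the supremum of the information of the uniform prior over all hypercubes contained in the class. We prove three results.

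1. For every convex class of densities bounded above and away from zero, $R_{\lfloor n/m\rfloor}=O(m)$, where $m=\lfloor Q_n\rfloor+1$. Hence $R_n=O((1+Q_n)^2)$, and $R_n\gtrsim n^{1/(2s+1)}$ forces $Q_n\gtrsim n^{1/(2s+2)}$. In terms of rates, hypercubes can overstate the smoothness by at most half a derivative.
2. For every $s>0$, this loss occurs for a class obtained from Yu's class (with constant $C\le1/2$) by imposing only linear constraints.
3. For the mixed Lipschitz class in dimension $d\ge2$ (with constant $C\le1/(2d)$), we find the exact order of $Q_n$. It lies strictly between what disjoint perturbations give and $R_n$.

## II. A Review

Let $\lambda$ be a probability measure on a Polish space, and let $\|\cdot\|$ be the norm of $L^2(\lambda)$. Throughout, $\mathcal F$ is a class of $\lambda$-densities with $1/B\le f\le B$. Logarithms are natural unless a base is shown. The positive constants $c,K$ may change from line to line. They depend only on $B$ in Section III, on $(s,C)$ in Section IV, and on $(d,C)$ in Section V.

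For a prior $\mu$, let $I_n(\mu)$ be the mutual information between $f\sim\mu$ and an i.i.d. sample $X^n$ from $f$. The redundancy–capacity theorem [7] states that
$$R_n:=\inf_{q_n}\sup_{f\in\mathcal F}E_{f^n}\log(f^n/q_n)=\sup_\mu I_n(\mu).$$
The sequence $R_n$ is subadditive, with $R_0=0$ and $R_1\le\log B$.

The squared Hellinger distance between $f,f^*\in\mathcal F$ is at least $\|f-f^*\|^2/(4B)$. Haussler's inequality, as used in [16] (see also [8]), therefore gives
$$I_n(\mu)\ge-E_{f^*}\log E_f\,e^{-\kappa n\|f-f^*\|^2},\qquad \kappa=1/(16B),\tag{1}$$
where $f$ and $f^*$ are independent with law $\mu$. If $\mathcal F$ contains $N$ densities at mutual distances at least $\delta$, it follows that
$$R_n\ge-\log\big(1/N+e^{-\kappa n\delta^2}\big).\tag{2}$$

A *hypercube* in $\mathcal F$ is a family
$$f_\tau=f_0+\sum_{j=1}^m\tau_jg_j,\qquad \tau\in\{-1,1\}^m,$$
all of whose members belong to $\mathcal F$. Its *information* is $I(\tau;X^n)$ with $\tau$ uniform. We let $Q_n$ be the supremum of the information over all $m,f_0,g_1,\dots,g_m$. We let $Q_n^\circ$ be the same supremum when the sets $\{g_j\ne0\}$ must be disjoint, as in [16]. Thus $Q_n^\circ\le Q_n\le R_n$, and $Q_n$ is nondecreasing in $n$. By binary expansion, a product of uniform grids with $2^{b_j}$ points each is a hypercube. So $Q_n$ also covers, for linear families, the grid priors suggested in [16, Remark 2].

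The closest earlier results concern estimation. Yu [17] compares the methods of Assouad and Fano. Donoho, Liu and MacGibbon [4] show that, for orthosymmetric quadratically convex sets in Gaussian noise, the hardest rectangular subproblem gives the minimax risk up to a constant. In sparse problems, coordinate cubes are well known to miss the logarithmic factor that counts the possible supports. The general characterizations of redundancy in the Gaussian model [11] and of risk over convex density classes [13] use entropy and say nothing about hypercubes. To our knowledge, $Q_n$ has not been studied.

Several ideas below come from approximation theory and Banach space theory. Section III uses a greedy simplex, as in the comparison of widths by Mityagin and Henkin [10], and a dyadic covering in the manner of Carl [2]. Section IV builds on the phenomenon, which goes back to Figiel and Johnson [6], that a large subspace of $\ell_\infty^D$ may contain only small cubes. The order of $R_n$ in Section V is the one predicted by known entropy numbers for mixed smoothness [5]. We prove it for completeness and do not claim it as new.

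## III. Hypercubes in Convex Classes: A General Lower Bound

We first extend the calculation of [16] to perturbations that overlap.

*Lemma 1:* Let $Z_1,\dots,Z_m$ be independent, with $Z_j$ uniform on $\{0,\dots,2^{b_j}-1\}$ and $b_j\ge1$. Suppose that $f_Z=f_0+\sum_jZ_ju_j$ always lies in $\mathcal F$. Let $\delta_j>0$ be the distance from $u_j$ to the span of $u_1,\dots,u_{j-1}$.

(a) If all $b_j=1$ and all $\delta_j\ge\delta$, then $Q_n\ge m\log\big(2/(1+e^{-\kappa n\delta^2/4})\big)$.

(b) If $\kappa n\delta_j^2\ge8$ for all $j$, then $Q_n\ge\frac12\sum_jb_j$.

*Proof:* Let $e_1,\dots,e_m$ be the Gram–Schmidt basis of the $u_j$, and fix $Z^*$. Then
$$\langle f_Z-f_{Z^*},e_j\rangle=\delta_jZ_j+(\text{a function of }Z_{j+1},\dots,Z_m).$$
In an arithmetic progression with step $\delta_j$, the $(i+1)$th smallest modulus is at least $i\delta_j/2$. Integrating over $Z_1$, then $Z_2$, and so on, we get
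$$E_Ze^{-\kappa n\|f_Z-f_{Z^*}\|^2}\le\prod_j\Big(2^{-b_j}\sum_{i=0}^{2^{b_j}-1}e^{-\kappa n\delta_j^2i^2/4}\Big).$$
The family $f_Z$ is a hypercube, so (1) gives (a). In case (b) each inner sum is below $1.14$, and $b\log2-\log1.14\ge b/2$ for $b\ge1$. □

All our upper bounds come from the next lemma, a standard quantization argument.

*Lemma 2:* Let $W_0,\dots,W_L$ be orthogonal subspaces of $L^2(\lambda)$, with projections $P_l$ and dimensions at most $D_l$. Put $P_*=\mathrm{Id}-\sum_lP_l$. Let $f\sim\mu$, and suppose that for some fixed $f_0$,
$$E\|P_l(f-f_0)\|^2\le V_l,\qquad E\|P_*(f-f_0)\|^2\le V_*.$$
Then
$$I_n(\mu)\le K\sum_{l\le L}D_l\big[1+\log(1+nV_l/D_l)\big]+KnV_*.\tag{3}$$

*Proof:* Round the coordinates of $f-f_0$, in orthonormal bases of the $W_l$, to multiples of $n^{-1/2}$, and discard $P_*(f-f_0)$. Add $f_0$ back. Let $\hat f$ be the projection of the result onto the closed convex set of densities with values in $[1/B,B]$. Projection does not increase the distance to $f$, so
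$$E\,D(f\|\hat f)\le B\,E\|f-\hat f\|^2\le B\Big(V_*+\sum_lD_l/n\Big).$$
An integer variable $Z$ has entropy at most $\frac12\log(1+EZ^2)+K$. By concavity, the entropy $H(\hat f)$ is at most the first term of (3). Finally,
$$I_n(\mu)\le H(\hat f)+I(f;X^n\mid\hat f)\le H(\hat f)+nE\,D(f\|\hat f).\qquad\square$$

Two consequences will be used repeatedly. First, the right side of (3) is $O(M)$ whenever
$$D_l\le KM2^{l-L}\ \text{ and }\ nV_l\le KM2^{K(L-l)}\quad(l\le L),\qquad nV_*\le KM.\tag{4}$$
Second, for a hypercube we may *reveal* the signs in any set $S$. We have $I(\tau;X^n)\le|S|\log2+I(\tau;X^n\mid\tau_S)$, and Lemma 2 bounds the last term with
$$V_l=\sum_{j\notin S}\|P_lg_j\|^2,\qquad V_*=\sum_{j\notin S}\|P_*g_j\|^2.\tag{5}$$
With no subspaces at all, this reads
$$I(\tau;X^n)\le|S|\log2+Kn\sum_{j\notin S}\|g_j\|^2.\tag{6}$$

Now let $\mathcal F$ be convex. Put $m=\lfloor Q_n\rfloor+1$, and let $M$ be the power of two with $2m\le M<4m$. Fix $f_0\in\mathcal F$ and define successively
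$$\rho_j=\sup_{f\in\mathcal F}\operatorname{dist}\big(f-f_0,\operatorname{span}(u_1,\dots,u_{j-1})\big),$$
choosing $u_j\in\mathcal F-f_0$ at distance at least $\rho_j/2$ from that span. Let $b_j$ be the largest integer $b\ge1$ with
$$\frac{\rho_j2^{-b}}{2M}\ge\Big(\frac8{\kappa n}\Big)^{1/2},$$
and put $b_j=0$ if there is none. Both $\rho_j$ and $b_j$ are nonincreasing.

With $Z_j$ as in Lemma 1, consider
$$f_0+\sum_{j\le M,\ b_j\ge1}Z_j\,\frac{2^{-b_j}}M\,u_j .$$
This is a convex combination of members of $\mathcal F$. Lemma 1(b) therefore gives
$$\sum_{j\le M}b_j\le2Q_n<M.\tag{7}$$
In particular $b_M=0$.

Put $n'=\lfloor n/m\rfloor$. By the maximality of $b_j$,
$$n'\rho_j^2\le KM^24^{b_j}/m\le KM4^{b_j}.$$
For $0\le l<\log_2M$, let $W_l$ be spanned by the Gram–Schmidt vectors of the $u_j$ with $2^l\le j<2^{l+1}$. Every $f\in\mathcal F$ satisfies $\|P_l(f-f_0)\|\le\rho_{2^l}$ and $\|P_*(f-f_0)\|\le\rho_M$. So Lemma 2 gives, for every prior $\mu$,
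$$I_{n'}(\mu)\le K\sum_l2^l\big[1+\log(M2^{-l})+b_{2^l}\big]+KM.$$
By monotonicity and (7), $\sum_l2^lb_{2^l}\le2\sum_{j\le M}b_j<2M$. The right side is thus $O(M)$, and we have proved the following.

*Theorem 1:* Let $\mathcal F$ be a convex class of densities with $1/B\le f\le B$. For every $n\ge1$,
$$R_{\lfloor n/m\rfloor}\le Km,\qquad m=\lfloor Q_n\rfloor+1,$$
where $K$ depends only on $B$.

*Corollary:* For such a class, $R_n\le K(1+Q_n)^2$. If $R_n\gtrsim n^\alpha$ as $n\to\infty$, with $0<\alpha\le1$, then $Q_n\gtrsim n^{\alpha/(1+\alpha)}$.

*Proof:* Subadditivity gives $R_n\le mR_{\lfloor n/m\rfloor}+m\log B$, which proves the first claim. For the second, either $n/m$ is below a constant, or the theorem gives $(n/m)^\alpha\lesssim m$. In both cases $m\gtrsim n^{\alpha/(1+\alpha)}$. □

## IV. Smooth Density Classes: A Loss of Half a Derivative

Let $s=k+\nu$, where $k\ge0$ is an integer and $0<\nu\le1$. As in [16], $LIP(s,C)$ consists of the densities on $[0,1]$ with
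$$|f^{(i)}|\le C\quad(1\le i\le k),\qquad |f^{(k)}(x)-f^{(k)}(y)|\le C|x-y|^\nu.$$
We take $0<C\le1/2$, so that $1/2\le f\le3/2$.

Fix a compactly supported orthonormal wavelet $\psi$ with $k+1$ continuous derivatives that is orthogonal to the polynomials of degree at most $k$ [3]. For each $l$ beyond some $l_0\ge2$, select $D_l=2^{l-1}$ of the functions $\psi_{l,i}=2^{l/2}\psi(2^lx-i)$ that are supported in $[0,1]$. Taylor's formula gives
$$|\langle f,\psi_{l,i}\rangle|\le K2^{-l(s+1/2)}\qquad(f\in LIP(s,C)).\tag{8}$$
Conversely, if $\|a\|_\infty\le c2^{-l(s+1/2)}$, then the $r$th derivative of $\sum_ia_i\psi_{l,i}$ is at most $Kc2^{l(r-s)}$ for $r\le k+1$. For small $c$ it follows that $1+\sum_ia_i\psi_{l,i}\in LIP(s,C)$.

By Kashin's theorem [9], there is a subspace $E_l\subset\mathbb R^{D_l}$ of dimension $D_l/2$ on which
$$\|a\|_2\le KD_l^{-1/2}\|a\|_1.\tag{9}$$
Let $W_l=\{\sum_ia_i\psi_{l,i}:a\in E_l\}$, with $W_l=\{0\}$ for $l\le l_0$. Let $E$ be the closed span of the $W_l$, and put
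$$\mathcal F=LIP(s,C)\cap(1+E).$$

We first find $R_n$. Choose $L$ with $2^{L(2s+1)}\asymp n$. By (8), $\|P_lf\|^2\le K2^{-2ls}$ on $\mathcal F$. So (4) holds with $M=2^L$ for every prior, and $R_n\le K2^L$.

For the reverse bound we use Vaaler's theorem [14]: a $p$-dimensional central section of $[-1,1]^D$ has volume at least $2^p$. For small $c_1$, a Euclidean ball of radius $c_1\sqrt{D_L}$ in $E_L$ has volume at most one. A maximal $c_1\sqrt{D_L}$-separated subset of $E_L\cap[-1,1]^{D_L}$ therefore has at least $2^{D_L/2}$ points. After scaling by $c2^{-L(s+1/2)}$, these points give densities in $\mathcal F$ at mutual distances at least $c2^{-Ls}$. By (2), $R_n\ge c2^L$ for large $n$.

Now take any hypercube in $\mathcal F$. Each $g_j$ lies in $E$. Choosing the signs in (8) gives
$$\sum_j|\langle g_j,\psi_{l,i}\rangle|\le K2^{-l(s+1/2)}.$$
Summing over $i$ and applying (9), we obtain
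$$\sum_j\|P_lg_j\|\le K2^{-ls}.\tag{10}$$
This time choose $L$ with $2^{L(2s+2)}\asymp n$, and reveal
$$S=\{j:\ \|P_lg_j\|>2^{-ls-L+s|l-L|}\text{ for some }l\}.$$
By (10), $|S|\le K\sum_l2^{L-s|l-L|}\le K2^L$. Bounding a sum of squares by the largest term times the sum, we also get
$$n\sum_{j\notin S}\|P_lg_j\|^2\le K2^L\,2^{2s(L-l)+s|l-L|}.$$
The quantities (5) therefore satisfy (4) with $M=2^L$. Hence $Q_n\le K2^L$, and the Corollary supplies the matching lower bound.

*Theorem 2:* For every $s>0$ and $0<C\le1/2$, there is a closed subspace $E\subset L^2[0,1]$ such that the convex class $LIP(s,C)\cap(1+E)$ satisfies, as $n\to\infty$,
$$R_n\asymp n^{1/(2s+1)},\qquad Q_n\asymp n^{1/(2s+2)}.$$

Thus the exponent $\alpha/(1+\alpha)$ in the Corollary is optimal for every $0<\alpha<1$. Letting $s\to0$ shows that the square in its first claim cannot be replaced by a smaller power.

## V. The Mixed Lipschitz Class: Three Different Rates

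The class of Section IV was built to defeat hypercubes. We now turn to a standard one. Let $d\ge2$, and for $J\subset\{1,\dots,d\}$ write $\partial^J=\prod_{i\in J}\partial/\partial x_i$. Let $MIX(d,C)$ consist of the densities on $[0,1]^d$ whose weak derivatives satisfy
$$|\partial^Jf|\le C\quad\text{for all nonempty }J.$$
For $d=1$ this would be $LIP(1,C)$. We take $0<C\le1/(2d)$, so that $1/2\le f\le3/2$, and we let $n$ be large. Every hypercube in this class satisfies
$$\sum_j|\partial^Jg_j|\le C\quad\text{a.e., for all nonempty }J.\tag{11}$$

Let $Th$ be the function $x\mapsto\int_{[0,x]}h$ minus its mean. For nonempty $J$, the operator $\partial^JT$ is a contraction on $L^1$ and on $L^\infty$. So $1+C\,Th\in MIX(d,C)$ whenever $|h|\le1$.

For a nonzero vector $\omega$ of nonnegative integers with support $J$, put
$$e_\omega=\prod_{i\in J}\sqrt2\cos(\pi\omega_ix_i),\qquad\sigma_\omega=\prod_{i\in J}\sqrt2\sin(\pi\omega_ix_i).$$
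Integration by parts gives
$$\langle g,e_\omega\rangle=(-1)^{|J|}\,\langle\partial^Jg,\sigma_\omega\rangle\Big/\prod_{i\in J}\pi\omega_i.\tag{12}$$
Call $\sum_{i\in J}\lfloor\log_2\omega_i\rfloor$ the *level* of $\omega$. Let $\Lambda_l$ be the set of $\omega$ of level $l$ with full support. Both $|\Lambda_l|$ and the number of all $\omega$ of level $l$ have order $2^l(l+1)^{d-1}$.

### A. The minimax redundancy

By (12) and Bessel's inequality, the level-$l$ part of any $f$ in the class has squared norm at most $K4^{-l}$. Take $M=2^LL^{d-1}$, with $L$ chosen so that $M4^L\asymp n$. Then (4) holds for every prior, and
$$R_n\le KM\asymp n^{1/3}(\log n)^{2(d-1)/3}.$$

For the lower bound put $D=|\Lambda_L|$. Let $h_\tau=D^{-1/2}\sum_{\omega\in\Lambda_L}\tau_\omega\sigma_\omega$, with independent uniform signs, and let $\tilde h_\tau$ be $h_\tau$ clipped at $\pm t$. Since $Eh_\tau(x)^4\le K$, we have $E\|h_\tau-\tilde h_\tau\|^2\le K/t^2$. The density $1+(C/t)T\tilde h_\tau$ lies in the class.

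By (12), a suitable multiple $\hat\tau_\omega$ of the sample mean of $e_\omega$ has conditional mean $\sqrt D\langle\tilde h_\tau,\sigma_\omega\rangle$ and conditional variance at most $Kt^2D4^L/n$. Hence
$$D^{-1}\sum_\omega E(\hat\tau_\omega-\tau_\omega)^2\le K/t^2+Kt^2D4^L/n.$$
Choose $t$ so that the first term is at most $1/8$, and then the largest $L$ for which the second term is at most $1/8$. The signs of the $\hat\tau_\omega$ then have average error probability at most $1/4$. Fano's inequality gives $R_n\ge cD$, which matches the upper bound.

### B. Disjoint perturbations

Apply the identity
$$u(x)=\int_0^1u+\int_0^1\big(y-1\{y>x\}\big)u'(y)\,dy$$
in each variable. Since $\int g_j=0$, this gives $\|g_j\|_\infty\le\sum_{J\ne\emptyset}\|\partial^Jg_j\|_1$.

A weak partial derivative of a function vanishes almost everywhere on the zero set of that function. By induction, every $\partial^Jg_j$ vanishes almost everywhere on $\{g_j=0\}$. So if $\{g_j\ne0\}$ has measure $v_j$, then (11) gives $\|g_j\|_\infty\le Kv_j$ and $\|g_j\|^2\le Kv_j^3$.

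For disjoint perturbations $\sum_jv_j\le1$. Taking $S=\{j:v_j>n^{-1/3}\}$ in (6) gives $Q_n^\circ\le Kn^{1/3}$. The hypercube of [16] in the variable $x_1$ attains this order.

### C. Arbitrary perturbations: the upper bound

From now on $W_l$ is the span of the nonconstant tensor-product Haar functions whose support is a dyadic box of volume $2^{-l}$. Its dimension is at most $K2^l(l+1)^{d-1}$. Write $\bar g=\max_{J\ne\emptyset}|\partial^Jg|$.

*Lemma 3:* If $\bar g\le1$ and $\|\bar g\|_1\le t$, then
$$\|P_lg\|^2\le K2^{-l}\,t\,\|\bar g\|_1\log^{d-1}\!\Big(2+\frac{(l+1)^{d-1}2^{-l}}t\Big).$$

*Proof:* A dyadic box $G$ is the support of at most $2^d$ Haar functions. Integration by parts bounds each of their coefficients by $|G|^{1/2}\int_G\bar g$. Therefore
$$\|P_lg\|^2\le2^{d-l}\iint\bar g(x)\bar g(y)N(x,y)\,dx\,dy,$$
where $N(x,y)$ counts the dyadic boxes of volume $2^{-l}$ that contain both $x$ and $y$.

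Let $p_i$ be the largest integer in $[0,l]$ such that $x_i$ and $y_i$ share a dyadic interval of length $2^{-p_i}$. Put $z=\sum_ip_i-l$. Then $N=0$ if $z<0$, and $N\le(z+1)^{d-1}$ otherwise. For fixed $x$, the set of $y$ with a given value of $z$ has measure at most $(l+1)^{d-1}2^{-l-z}$.

We use $\|\bar g\|_1\le t$ where $z\le z_0$, and $\bar g\le1$ where $z>z_0$. This gives
$$\int\bar g(y)N(x,y)\,dy\le K(z_0+1)^{d-1}\big[t+(l+1)^{d-1}2^{-l-z_0}\big].$$
Now take $z_0=\lceil\log_2(1+(l+1)^{d-1}2^{-l}/t)\rceil$. □

For the rest of the section, put $M=2^LL^{d-1}$ and choose $L$ so that
$$n\asymp2^LM^2(\log L)^{-(d-1)}.\tag{13}$$
Then $L\asymp\log n$ and $M\asymp n^{1/3}(\log n\log\log n)^{(d-1)/3}$.

Take any hypercube in the class. By (11), $\bar g_j\le1$ and $\sum_j\|\bar g_j\|_1\le K$. Reveal $S=\{j:\|\bar g_j\|_1>1/M\}$, which has at most $KM$ elements. Apply Lemma 3 with $t=1/M$ to the remaining $g_j$. The logarithm in the lemma is at most $K(1+(L-l)_+)\log L$. So (13) gives
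$$n\sum_{j\notin S}\|P_lg_j\|^2\le KM2^{L-l}\big(1+(L-l)_+\big)^{d-1}.$$
Thus (4) holds, and $Q_n\le KM$.

### D. Arbitrary perturbations: the lower bound

We construct disjoint sets $A_1,\dots,A_M$ and use the hypercube
$$f_\tau=1+C\sum_j\tau_j\,T1_{A_j}.$$
It lies in the class because $|\sum_j\tau_j1_{A_j}|\le1$. The perturbations overlap, although their highest mixed derivatives do not.

A positive integer $r$, and then a small $\epsilon>0$, will be fixed below. Until then, $c$, $K$ and the constants in $\asymp$ do not depend on $r$ or $\epsilon$, provided $L$ is large in terms of both. Choose an integer $p$ with $\epsilon/(2M)<2^{-p}\le\epsilon/M$, and put
$$\eta=2^{-L}4^{-p}(\log L)^{d-1}.$$

Let $A$ be a random box with sides $2^{-p_1},\dots,2^{-p_d}$. Its shape $(p_i)$ is uniform among the vectors of positive integers with sum $p$. Its center $z$ is independent of the shape and uniform on $[1/4,3/4]^d$. Thus $A\subset[0,1]^d$.

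*Lemma 4:* For a suitable $r$ depending only on $d$, the following holds. If $Y$ is the span of $W_0,\dots,W_L$ and at most $M$ further functions, then
$$E\operatorname{dist}^2(T1_A,Y)\ge c2^{-r}\eta.$$

*Proof:* Put $\Lambda=\Lambda_{L+r}$, so that $|\Lambda|\asymp2^rM$. For $\omega\in\Lambda$, (12) gives
$$v_\omega:=\langle T1_A,e_\omega\rangle=\alpha_\omega\,\sigma_\omega(z),\qquad\alpha_\omega=(-1)^d2^{-p}\prod_i\frac{\operatorname{sinc}(\pi\omega_i2^{-p_i-1})}{\pi\omega_i},$$
where $\operatorname{sinc}y=(\sin y)/y$. Let $u_i=p_i-\lfloor\log_2\omega_i\rfloor$. These integers sum to $q=p-L-r$, and $q\asymp\log L$.

There are $\binom{q-1}{d-1}$ shapes with all $u_i\ge1$, and for these every sinc factor is at least $2/\pi$. For an arbitrary shape, the product of the squared sinc factors is at most $4^{-w}$, where $w=\sum_i\max(-u_i,0)$. At most $(2q+2w+1)^{d-1}$ shapes have a given value of $w$. The total number of shapes has order $L^{d-1}$. Hence, uniformly in $\omega\in\Lambda$,
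$$E\alpha_\omega^2\asymp\beta:=4^{-p-L-r}\Big(\frac{\log L}L\Big)^{d-1}.$$

We have $E\sin^2(\pi\omega_iz_i)\ge\frac12-\frac1\pi$, and so $E|v|^2\ge c\beta|\Lambda|$. On the other hand, $z$ has density at most $2^d$ and the $\sigma_\omega$ are orthonormal. So for every unit vector $\gamma\in\mathbb R^\Lambda$,
$$E\langle\gamma,v\rangle^2\le2^d\sum_\omega\gamma_\omega^2E\alpha_\omega^2\le K\beta.$$
Projecting onto the span of the $e_\omega$, $\omega\in\Lambda$, we conclude that
$$E\operatorname{dist}^2(T1_A,Y)\ge c\beta|\Lambda|-K\beta\dim Y.$$
Since $\dim Y\le KM$, a large $r$ makes the second term at most half of the first. Finally, $\beta|\Lambda|\asymp2^{-r}\eta$. □

Suppose that $A_1,\dots,A_{j-1}$ have been chosen, with $j\le M$ and each set of measure at most $2^{-p}$. Their union $U$ has measure at most $\epsilon$. Let $Y$ be the span of $W_0,\dots,W_L$ and the functions $T1_{A_i}$, $i<j$.

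The function $g=T1_{A\cap U}$ has mean zero, and it satisfies $\bar g\le1$ and $\|\bar g\|_1\le2^d|A\cap U|$. Apply Lemma 3 with $t=2^{d-p}$ and sum over $l>L$. This gives
$$\operatorname{dist}^2(g,Y)\le K2^{-L}2^{-p}\,|A\cap U|\,(\log L)^{d-1}.$$
Each point belongs to $A$ with probability at most $2^{d-p}$, so $E|A\cap U|\le2^{d-p}\epsilon$. Therefore $E\operatorname{dist}^2(g,Y)\le K\epsilon\eta$.

Since $T1_{A\setminus U}=T1_A-g$, Lemma 4 and Minkowski's inequality give
$$\big(E\operatorname{dist}^2(T1_{A\setminus U},Y)\big)^{1/2}\ge\big(\sqrt{c2^{-r}}-\sqrt{K\epsilon}\big)\sqrt\eta.$$
Fix $\epsilon$ so that the bracket is positive, and absorb $r$ and $\epsilon$ into the constants. By (13), $\eta\ge c/n$. So for some realization of $A$, the set $A_j=A\setminus U$ satisfies
$$\operatorname{dist}^2\big(T1_{A_j},\operatorname{span}\{T1_{A_i}:i<j\}\big)\ge c/n.$$
After $M$ steps, Lemma 1(a) gives $Q_n\ge cM$. Parts A–D together prove the following.

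*Theorem 3:* Let $d\ge2$ and $0<C\le1/(2d)$. For the class $MIX(d,C)$, as $n\to\infty$,
$$Q_n^\circ\asymp n^{1/3},\qquad Q_n\asymp n^{1/3}(\log n\,\log\log n)^{(d-1)/3},\qquad R_n\asymp n^{1/3}(\log n)^{2(d-1)/3}.$$
In particular, $Q_n^\circ/Q_n\to0$ and $Q_n/R_n\to0$.

*Remarks:*

1) A polynomial gap also occurs in an explicit family. Fix $d\ge2$, and let $\mathcal F$ consist of the densities on $\{-1,1\}^p$, with respect to the uniform measure, that have degree at most $d$ and satisfy $1/2\le f\le3/2$. Any hypercube has $\sum_j|g_j|\le1/2$, and $\|g_j\|\le e^d\|g_j\|_1$ by [12, Theorem 9.22]. So (6), with $S=\{j:\|g_j\|>n^{-1/2}\}$, gives $Q_n\le K\sqrt n$ for every $p$. Now give the $\binom pd$ monomials of degree $d$ coefficients $\pm cp^{-(d+1)/2}$ and add $1$. By Hoeffding's inequality and a union bound, at least half of the sign patterns yield a member of $\mathcal F$. The Gilbert bound and (2) then give $R_n\ge cn^{d/(d+1)}$ at $n=p^{d+1}$, for large $p$.

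2) Theorem 1 needs both convexity and overlap. An affinely independent class contains no hypercube with two nonzero perturbations, so $Q_n\le\log2$. Yet for the densities $1+\frac12r_j$, where $r_1,r_2,\dots$ are the Rademacher functions, (2) gives $R_n\ge cn-O(1)$. Likewise, $Q_n^\circ\le\log2$ for every class of real-analytic densities on $[0,1]$.

3) Our upper bounds on $Q_n$ use only the independence of the signs, so biased signs do not help. The bounds do require that the perturbations be added and that every vertex lie in the class. They do not cover families that depend nonlinearly on $\tau$, or hypercubes from which some vertices have been discarded. The clipped family of Section V-A and the family of Remark 1 show that either relaxation can do better.

## References

[1] P. Assouad, "Deux remarques sur l'estimation," *C. R. Acad. Sci. Paris Sér. I*, vol. 296, pp. 1021–1024, 1983.

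[2] B. Carl, "Entropy numbers, s-numbers, and eigenvalue problems," *J. Funct. Anal.*, vol. 41, pp. 290–306, 1981.

[3] I. Daubechies, *Ten Lectures on Wavelets.* Philadelphia, PA: SIAM, 1992.

[4] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, vol. 18, pp. 1416–1437, 1990.

[5] D. Dũng, V. Temlyakov, and T. Ullrich, *Hyperbolic Cross Approximation.* Cham, Switzerland: Birkhäuser, 2018.

[6] T. Figiel and W. B. Johnson, "Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant," *Israel J. Math.*, vol. 37, pp. 92–112, 1980.

[7] D. Haussler, "A general minimax result for relative entropy," *IEEE Trans. Inform. Theory*, vol. 43, pp. 1276–1280, 1997.

[8] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, pp. 2451–2492, 1997.

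[9] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, pp. 334–351, 1977.

[10] B. S. Mityagin and G. M. Henkin, "Inequalities between n-diameters," *Trudy Sem. Funkts. Anal. Voronezh*, vol. 7, pp. 97–103, 1963.

[11] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[12] R. O'Donnell, *Analysis of Boolean Functions.* Cambridge, U.K.: Cambridge Univ. Press, 2014.

[13] S. Shrotriya and M. Neykov, "Revisiting Le Cam's equation: Exact minimax rates over convex density classes," arXiv:2210.11436, 2022.

[14] J. D. Vaaler, "A geometric inequality with applications to linear forms," *Pacific J. Math.*, vol. 83, pp. 543–553, 1979.

[15] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, pp. 1564–1599, 1999.

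[16] B. Yu, "Lower bounds on expected redundancy for nonparametric classes," *IEEE Trans. Inform. Theory*, vol. 42, pp. 272–275, 1996.

[17] B. Yu, "Assouad, Fano, and Le Cam," in *Festschrift for Lucien Le Cam.* New York: Springer, 1997, pp. 423–435.
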